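# Sharp Failure Exponents for Stabilizing Unknown Linear Diffusions by Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear diffusion with unknown drift can be stabilized by sampling a model from a posterior distribution and applying its Riccati feedback. Faradonbeh, Shirani, and Bayati (2022) bound the probability that this fails after time $\tau$ by $\exp(-c\tau\zeta^{2p}/(p^3q))$. Here $p$ and $q$ are the state and input dimensions, and $\zeta\le1$ is the stability margin of the optimal closed loop.

We determine how far this exponent can be improved. Let $r$ be the stability radius of the optimal closed loop, and let $\ell=\min\{p,\log(1/r)\}$. The worst-case exponent has exact order $r^2/\ell$, with constants independent of both dimensions and of the Jordan structure. If $r$ is instead the best radius over all feedbacks, the order is $r^2/\ell^2$. In terms of $\zeta$, for fixed $p$, it is $\zeta^{2p}$, even for closed loops with distinct eigenvalues. The lower bounds hold for every procedure with bounded input power whose output converges to the optimal feedback. They come from a sharp answer to a deterministic question: how accurate must a model be for its Riccati feedback to stabilize the true system?

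## 1. Introduction

A feedback designed from data is applied to a system that differs from the fitted model. In applications such as insulin delivery or flight control, the first requirement is that this mismatch does not cause instability. Thompson sampling designs its feedback by solving the Riccati equation of a randomly drawn model, so its reliability depends on how much model error that design tolerates.

Faradonbeh, Shirani, and Bayati (2022), henceforth FSB, study this question for linear diffusions. In the notation of Section 3, their Theorem 1 states that the failure event $\mathcal E_\tau$ satisfies
$$
\log\mathbb P(\mathcal E_\tau)\lesssim-\frac{\lambda_{\min}(\Sigma_{\mathbb W})\wedge\sigma_w^2}{\lambda_{\max}(\Sigma_{\mathbb W})}\;\frac{\zeta_0^2\wedge\zeta_0^{2p}}{1\vee\|K_{\rm in}\|^2}\;\frac{\tau}{p^3q}.\tag{1}
$$
Their proof passes the estimation error through a Lipschitz bound for the Riccati solution and then through a Hölder bound for eigenvalues. Both steps contribute system-dependent constants, and no lower bound accompanies (1). We replace these steps by an argument about transfer functions, and we construct systems that attain the resulting bounds.

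After an example and a summary, Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The lemmas are proved in the appendices.

### 1.1. An Illustrative Example: A Bank of Band-Pass Channels

Here is an informal description of the main construction. One input drives $n$ band-pass channels at geometrically spaced frequencies, and the cost penalizes the sum of their outputs. Suppose that the model has a phase error of size $\eta$ in each channel. The bands barely overlap, so the error in the frequency response is only $O(\eta)$.

On the true system, however, every channel shifts the loop gain of the Riccati feedback at frequency zero, and these shifts add up. Their first-order parts can be made to cancel by choosing the signs of the errors. This keeps the optimal loop of the true system robust to perturbations of constant size in this direction. Their second-order parts all have the destabilizing sign. The feedback of the model therefore fails when $n\eta^2$ reaches a constant, far below the error level that the optimal loop tolerates.

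### 1.2. Main Results and Contributions

Theorem 1 gives upper bounds under three measures of stability, and Theorem 2 matches each of them.

1. **Radius of the optimal loop.** The tolerable model error has order $r/\sqrt\ell$, and the failure exponent has order $r^2/\ell$. The input dimension does not enter the exponent, and the factor $\ell$ cannot be removed.
2. **Best achievable radius.** The corresponding orders are $r/\ell$ and $r^2/\ell^2$. A robust design achieves order $r^2$ from the same data.
3. **Spectral margin.** The power $2p$ in (1) is optimal. It is valid with constants that do not involve the Riccati solution or eigenvector conditioning, and diagonalizability alone does not improve it.

## 2. Relevant Literature

Finite-time stabilization by the Riccati feedback of an estimate is studied by Faradonbeh et al. (2019). Recent continuous-time work proves exponential decay of the failure probability for several trajectories (Hafshejani and Faradonbeh 2026a), and continues to describe the tolerable error through a Jordan decomposition (Hafshejani and Faradonbeh 2026b). In discrete time, Mania et al. (2019) and Simchowitz and Foster (2020) give perturbation bounds, the latter with a radius that is an inverse power of the norm of the Riccati solution. Newton et al. (2026) bound changes in that solution by frequency-domain methods, and Dean et al. (2020) use closed-loop $H_\infty$ norms to analyze robust synthesis. We know of no earlier matching bounds for the model error that Riccati design tolerates in terms of a stability radius.

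Tsiamis et al. (2022) and Zeng et al. (2023) show that learning to stabilize can take time exponential in the dimension. Our example for the spectral margin is a chain of the kind they use. The other two lower bounds need a different construction.

We use several classical tools: the stability radius of Hinrichsen and Pritchard (1986), the return-difference identity of Kalman (1964), the Hankel-norm bound of Glover (1984), and the change of measure of Bahadur (1960). The link between quadratic control and the Nehari problem also underlies Sabag et al. (2021). The growth of the analytic part of a bounded function with its number of poles was studied by Gonchar and Grigoryan (1976). The new point is that, near an optimal feedback, this growth affects stability only at second order, and that the second-order effect does occur.

## 3. Problem Statement

### 3.1. Preliminaries and Notations

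Norms are Euclidean or operator norms, and $\wedge,\vee$ denote minimum and maximum. The constants $c,C>0$, and those in $O(\cdot)$, are absolute unless stated otherwise. They may change from line to line.

All rational functions have real coefficients. We write $Z^*(s)=Z(-s)^\top$ and $\|Z\|_\infty=\sup_\omega\|Z(\mathrm i\omega)\|$. A proper rational function is *stable* if all its poles have negative real part, and *antistable* if all have positive real part. The *stable part* $[Z]_+$ is the sum of the principal parts of $Z$ at its poles in the left half-plane. For stable, strictly proper $X$, let
$$\|X\|_H=\inf\{\|X+Y\|_\infty: Y\text{ antistable}\}.$$

### 3.2. Stabilization with Unknown Drift Matrices

The state $x_t\in\mathbb R^p$ starts at a deterministic point and follows
$$dx_t=(A_0x_t+B_0u_t)\,dt+d\mathbb W_t,$$
where $u_t\in\mathbb R^q$ and the Wiener process has covariance $\Sigma_{\mathbb W}\succ0$. Write $\theta=[A,B]$. We take the running cost $\|x\|^2+\|u\|^2$ and assume $\|\theta_0\|\le1$. For the deterministic results, this only fixes the coordinates and the unit of time. For stabilizable $\theta$, the optimal gain is $K(\theta)=-B^\top P(\theta)$, where $P(\theta)$ is the stabilizing solution of
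$$A^\top P+PA-PBB^\top P+I=0.\tag{2}$$

**Algorithm 1 (FSB).** Take a gain $K_{\rm in}$ that stabilizes $\theta_0$, with $\|K_{\rm in}\|\le k$.

1. Split $[0,\tau]$ into $\kappa$ equal intervals. On interval $n$, apply $u_t=K_{\rm in}x_t+w_n$, with independent $w_n\sim N(0,\sigma_w^2I)$.
2. With $z_t=(x_t^\top,u_t^\top)^\top$, compute $\widehat\Sigma_\tau=I+\int_0^\tau z_tz_t^\top dt$ and $\widehat\mu_\tau=\widehat\Sigma_\tau^{-1}\int_0^\tau z_t\,dx_t^\top$.
3. Draw $\widehat\theta^\top$ with mean $\widehat\mu_\tau$ and independent Gaussian columns of covariance $\widehat\Sigma_\tau^{-1}$. Return $K(\widehat\theta)$.

We assume $\kappa\ge(1+k)\tau$, whereas FSB require $\kappa\ge\tau^2$. The event $\mathcal E_\tau$ occurs if no gain stabilizing $\theta_0$ is returned.

For a gain $F$ that stabilizes $\theta$, define
$$R_F(s)=(sI-A-BF)^{-1},\qquad T_F=\begin{bmatrix}I\\F\end{bmatrix}R_F,\qquad r(\theta,F)=\frac1{\|T_F\|_\infty}.$$
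The number $r(\theta,F)$ is the *stability radius* of the loop. Replacing $\theta$ by $\theta+\Delta$ multiplies $sI-A-BF$ on the left by $I-\Delta T_F(s)$. By the maximum principle,
$$\|\Delta\|<r(\theta,F)\ \Longrightarrow\ F\text{ stabilizes }\theta+\Delta,\quad r(\theta+\Delta,F)\ge r(\theta,F)-\|\Delta\|.\tag{3}$$
Let $r_{\rm opt}(\theta)=r(\theta,K(\theta))$ and $r_{\max}(\theta)=\sup_Fr(\theta,F)$. As in FSB, $-\zeta_0$ is the largest real part of an eigenvalue of $A_0+B_0K(\theta_0)$.

For $r\in(0,1/3]$ and $\zeta\in(0,1]$, put $\ell=p\wedge\log(1/r)$. We consider three cases.

| Case | Assumption | Scale $\rho$ |
|---|---|---|
| (a) | $r_{\rm opt}(\theta_0)\ge r$ | $r/\sqrt\ell$ |
| (b) | $r_{\max}(\theta_0)\ge r$ | $r/\ell$ |
| (c) | $\zeta_0\ge\zeta$ | $\zeta^p$ |

## 4. Upper Bounds on the Failure Probability

By (3), it suffices to show that $r_{\rm opt}(\widehat\theta)$ exceeds the model error. We estimate this radius directly, without tracking eigenvalues.

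**Theorem 1 (Stabilization Guarantee).** *In each case, every $\widehat\theta$ with $\|\widehat\theta-\theta_0\|\le c\rho$ is stabilizable, and $K(\widehat\theta)$ stabilizes $\theta_0$. Moreover, Algorithm 1 satisfies*
$$\log\mathbb P(\mathcal E_\tau)\le-c'\rho^2\tau+C'(p+q)\log\mathbb E\operatorname{tr}\widehat\Sigma_\tau.\tag{4}$$
*In cases (a) and (b), $c$ is absolute, and $c',C'$ depend only on $k$, $\sigma_w$ and the extreme eigenvalues of $\Sigma_{\mathbb W}$. In case (c), $c$ and $c'$ may also depend on $p$ and $k$.*

For a fixed system, $\mathbb E\operatorname{tr}\widehat\Sigma_\tau$ grows at most linearly in $\tau$. The last term of (4) therefore does not affect the exponent.

**Remark 1.** Identity (13) below gives $r_{\rm opt}(\theta)\ge1/(2\|P(\theta)\|)$, and the gap can be quadratic. For $A=1/2$ and $B=\epsilon\to0$, we have $r_{\rm opt}\sim\epsilon/2$ but $1/P\sim\epsilon^2$.

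### 4.1. Proof of Theorem 1

Let $\Delta=\widehat\theta-\theta_0$ and $\eta=\|\Delta\|/r$. Take $c\le1/4$, so that in cases (a) and (b) we have $\eta\le1/4$ and $\|\widehat\theta\|\le2$.

In case (a), the gain $F=K(\theta_0)$ stabilizes $\widehat\theta$ with radius at least $3r/4$, by (3). Lemma 3 bounds the quantity $m(\widehat\theta,F)$ of Lemma 2 by $4\eta/r$. Lemma 2 then gives
$$\frac{\|\Delta\|}{r_{\rm opt}(\widehat\theta)}\le C(\eta+\ell\eta^2).$$
This is less than one when $\eta\le c/\sqrt\ell$ and $c$ is small. Applying (3) at $\widehat\theta$ shows that $K(\widehat\theta)$ stabilizes $\theta_0$.

In case (b), choose $F$ with $r(\theta_0,F)\ge r/2$. Then $r(\widehat\theta,F)\ge r/4$, and Lemma 2 gives $1/r_{\rm opt}(\widehat\theta)\le C\ell/r$. The same conclusion follows for $\eta\le c/\ell$.

Case (c) follows from case (a) and Lemma 4, since $\ell\le p$. In every case, Lemma 1 with $t=c\rho$ gives (4). ∎

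## 5. Matching Lower Bounds

A procedure that simply returns $K_{\rm in}$ never fails, so a lower bound must require some learning. We allow any nonanticipating, possibly randomized input for which the state equation is well posed. Call a procedure *consistent* if, for every $\theta=[A,B]$ with $A$ Hurwitz and $\|\theta\|\le1$:

- each input coordinate satisfies $\mathbb E\int_0^\tau u_{t,j}^2\,dt\le\sigma_w^2\tau$;
- the returned gain converges in probability to $K(\theta)$ as $\tau\to\infty$.

By Lemma 1 and the continuity of $K(\cdot)$, Algorithm 1 with $K_{\rm in}=0$ is consistent.

**Theorem 2 (Limits of Improvement).** *Fix $p,q\ge1$ and one of the three cases. In case (c), let $\zeta$ be sufficiently small, depending on $p$. There are $\theta_0=[A,B_0]$ and $\theta_1=[A,B_1]$ of norm at most one, with $A$ Hurwitz, such that:*

1. *$\theta_0$ satisfies the assumption of the case;*
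2. *$\|\theta_1-\theta_0\|\le C\rho$;*
3. *$A+B_0K(\theta_1)$ has a positive real eigenvalue.*

*On this $\theta_0$, every consistent procedure satisfies*
$$\liminf_{\tau\to\infty}\frac1\tau\log\mathbb P(\mathcal E_\tau)\ge-\frac{C^2\sigma_w^2}{2\lambda_{\min}(\Sigma_{\mathbb W})}\,\rho^2.\tag{5}$$
*In cases (a) and (b), $C$ is absolute. In case (c), it depends only on $p$, and $A+B_0K(\theta_0)$ has $p$ distinct eigenvalues.*

Together, the theorems show that the worst-case exponent has order $\rho^2$. This has three consequences.

First, no choice of estimator or adaptive experiment improves this order among consistent procedures.

Second, the loss in case (b) is caused by aiming at the optimal gain. A gain $F$ with $r(\widehat\theta,F)\ge r_{\max}(\widehat\theta)/2$ stabilizes $\theta_0$ whenever $\|\widehat\theta-\theta_0\|<r/3$, by (3). By Lemma 1, this robust design has exponent at least of order $r^2$. On the system of Theorem 2, that is $\ell^2$ times the exponent of Algorithm 1.

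Finally, FSB note that the power $p$ in their argument can be replaced by the size of the largest Jordan block. Case (c) shows that this refinement cannot hold uniformly over diagonalizable closed loops.

### 5.1. Proof of Theorem 2

We first take $q=1$. Lemma 7 supplies the pair in case (c).

For cases (a) and (b), let $C_2\ge4$ be the constant of Lemma 6, and put $n=\lfloor\ell/C_2\rfloor$. Then $4n\le p$ and $e^{-C_2n}\ge r$. If $n\ge n_0$, Lemma 6 gives a pair of dimension $4n$ with radius $\bar r\ge r$. For $t>0$,
$$K(t\theta)=K(\theta),\qquad r(t\theta,F)=t\,r(\theta,F).\tag{6}$$
Multiplying both systems by $r/\bar r$ therefore gives properties 1–3.

If $n<n_0$, then $\ell$ is bounded by an absolute constant, and we use the scalar pair $A=-r$, $B_0=2r$, $B_1=-2r$. Here $K(\theta_1)=-K(\theta_0)=(\sqrt5-1)/2$. Hence $r_{\rm opt}(\theta_0)\ge r$ and $A+B_0K(\theta_1)=(\sqrt5-2)r>0$.

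To reach dimensions $p$ and $q$, append decoupled uncontrolled states with drift $-I$, and append zero columns to $B_0$ and $B_1$. The Riccati equation decouples, and the new block of $T_F$ has norm $1\le1/r$. Properties 1–3 are preserved.

Let $\mathbb P_i$ be the law of the experiment under $\theta_i$. Only the first column of $B_1-B_0$ is nonzero, so Girsanov's theorem gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{\sigma_w^2\tau\,\|\theta_1-\theta_0\|^2}{2\lambda_{\min}(\Sigma_{\mathbb W})}.$$
By property 3, every gain near $K(\theta_1)$ destabilizes $\theta_0$. Consistency thus gives $\mathbb P_1(\mathcal E_\tau)\to1$, where $\mathcal E_\tau$ still refers to stabilizing $\theta_0$. By the data-processing inequality,
$$\mathbb P_1(\mathcal E_\tau)\log\frac1{\mathbb P_0(\mathcal E_\tau)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2.$$
Dividing by $\tau$ proves (5). ∎

## 6. Concluding Remarks

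We have found the worst-case order of the failure exponent of Thompson sampling under three measures of stability. In terms of stability radii, the only dependence on dimension is through $\ell$, which in our examples counts the separated time scales of the system. It equals $p$ only when the radius is exponentially small.

The bounds are sharp over classes of systems, and an individual system may be easier. We have not optimized the additive term in (4), or the dependence of the constants on the noise and the initial gain. We also make no claim about the regret bound of FSB.

## Organization of Appendices

Appendices A and B prove the lemmas for Theorems 1 and 2, respectively. Both rely on the classical facts collected in Appendix C.

## Appendix A. Auxiliary Lemmas in the Proof of Theorem 1

### A.1. Tail of the posterior sample

**Lemma 1.** *For $0<t\le1$, Algorithm 1 satisfies*
$$\log\mathbb P(\|\widehat\theta-\theta_0\|\ge t)\le-ct^2\tau+C(p+q)\log\mathbb E\operatorname{tr}\widehat\Sigma_\tau.$$
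*Here and in the proof, $c$ and $C$ depend only on $k$, $\sigma_w$ and the extreme eigenvalues of $\Sigma_{\mathbb W}$.*

**Proof.** Put $d=p+q$ and $\Sigma=\widehat\Sigma_\tau$. We may assume $\tau\ge12d$, since otherwise the bound is trivial for large $C$. For $y\in\mathbb R^d$, let $Q(y)=\int_0^\tau(y^\top z_s)^2ds$. We first show that
$$\mathbb Ee^{-\lambda Q(y)}\le(1+c\lambda\|y\|^2)^{-\tau/2}\qquad(\lambda>0).\tag{7}$$

On interval $n$, write $y^\top z_s=a^\top x_s+b^\top w_n$. Then $\|y\|\le\|a\|+(1+k)\|b\|$. The matrix $D=A_0+B_0K_{\rm in}$ has norm at most $1+k$. We use the fact that a Gaussian variable $\xi$ with variance $v$ and any mean satisfies $\mathbb Ee^{-\lambda\xi^2}\le(1+2\lambda v)^{-1/2}$.

Suppose $\|a\|\le\|b\|/4$, and let $\delta=\tau/\kappa\le1/(1+k)$. Condition on $\mathbb W$ and on the earlier vectors $w_j$. The average of $y^\top z_s$ over interval $n$ is affine in $w_n$, with a coefficient of norm at least $\|b\|-e\|a\|/2\ge\|b\|/2$. Jensen's inequality on each interval and successive conditioning give
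$$\mathbb Ee^{-\lambda Q(y)}\le(1+\lambda\delta\sigma_w^2\|b\|^2/2)^{-\tau/(2\delta)}\le(1+\lambda\sigma_w^2\|b\|^2/2)^{-\tau/2}.$$

Suppose instead $\|a\|>\|b\|/4$. Condition on all the $w_n$, and use consecutive blocks of length $\delta'=1/(2+2k)$. At least $\tau$ of these fit in $[0,\tau]$. For $s\le\delta'$ we have $\|e^{Ds}-I\|\le2/3$. Given the past, the integral of $y^\top z_s$ over a block is therefore Gaussian with variance at least $\lambda_{\min}(\Sigma_{\mathbb W})\|a\|^2\delta'^3/27$. The same conditioning argument completes the proof of (7).

Fix a unit vector $v\in\mathbb R^p$, and put $M=\int_0^\tau z_s\,v^\top d\mathbb W_s$. Given the data, $\xi=(\widehat\theta-\theta_0)^\top v$ is Gaussian with mean $\bar y=\Sigma^{-1}(M-\theta_0^\top v)$ and covariance $\Sigma^{-1}$. Write $\bar\lambda=\lambda_{\max}(\Sigma_{\mathbb W})$ and $\alpha=1/(1+6\bar\lambda)$. Completing the square gives
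$$
-\tfrac12(y-\bar y)^\top\Sigma(y-\bar y)\le-\alpha y^\top\Sigma(y-\bar y)+\tfrac{\alpha^2}2y^\top\Sigma y\le\alpha y^\top M-\tfrac\alpha2Q(y)+\tfrac12.
$$
Hence the unconditional density of $\xi$ at $y$ is at most
$$\mathbb E\Big[(\det\Sigma)^{1/2}\cdot e^{\alpha y^\top M-\frac32\alpha^2\bar\lambda Q(y)}\cdot e^{-\alpha Q(y)/4}\Big].$$
Apply Hölder's inequality with three equal exponents. The cube of the middle factor has mean at most one, by the exponential supermartingale bound. Gaussian moment bounds and Minkowski's inequality give $\|\operatorname{tr}\Sigma\|_{L^{2d}}\le4d\,\mathbb E\operatorname{tr}\Sigma$, so
$$\mathbb E(\det\Sigma)^{3/2}\le\mathbb E(\operatorname{tr}\Sigma/d)^{2d}\le(4\,\mathbb E\operatorname{tr}\Sigma)^{2d}.$$
By (7), the density is at most $(4\,\mathbb E\operatorname{tr}\Sigma)^d(1+c\|y\|^2)^{-\tau/6}$. Since $\tau\ge12d$ and $\int(1+c\|y\|^2)^{-d}dy\le(\pi/\sqrt c)^d$, we obtain
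$$\mathbb P(\|\xi\|\ge t/2)\le(C\,\mathbb E\operatorname{tr}\Sigma)^d(1+ct^2/4)^{-\tau/12}.$$
A union bound over a $1/2$-net of at most $5^p$ unit vectors $v$ finishes the proof. ∎

### A.2. Robustness of the Riccati gain

For a gain $F$ that stabilizes $\theta$, define $m(\theta,F)=\|(F-K(\theta))R_F\|_H$.

**Lemma 2.** *Let $\|\theta\|\le2$, and put $\gamma=1/r_{\rm opt}(\theta)$, $\gamma_F=1/r(\theta,F)$ and $m=m(\theta,F)$. Then $m\le\gamma_F$ and*
$$\gamma\le8\gamma_F+C\big(p\wedge\log(2+\gamma_F)\big)\,m.$$

**Proof.** Use $K,U,X,E$ from Lemma 8, with $H=I$. That lemma gives $m\le\|U^*T_F\|_\infty\le\gamma_F$ and $T_K=T_F-UX$. By Lemma 9(i), $\gamma\le\gamma_F+2pm$. It remains to prove the logarithmic bound.

Since $-\theta T_F(0)=I$, and likewise for $K$, both $\gamma$ and $\gamma_F$ are at least $1/2$. Let $L=(1+\|K\|^2)^{1/2}$, so that $\|A+BK\|\le2L$. Equation (2) gives $L^2\le2+4\|P\|$. By Parseval's identity, $P=\frac1{2\pi}\int T_K^*T_K\,d\omega$. Splitting this integral at $|\omega|=4L$ gives $\|P\|\le CL\gamma^2$. Hence $L\le C\gamma^2$.

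On the line $\operatorname{Re}s=6L$ we have $\|T_K\|\le1/4$, and so $\|U-E\|\le1/2$. As $UX=T_F-T_K$, it follows that $\|X\|\le2(\gamma_F+1/4)\le3\gamma_F$ on this line. Integrating Lemma 9(ii) along a horizontal segment gives
$$\|X(\gamma^{-1}+\mathrm i\nu)\|\le3\gamma_F+\tfrac m2\log(6L\gamma).$$
The resolvent identity gives $T_K(\mathrm i\nu)=T_K(\gamma^{-1}+\mathrm i\nu)\big(I+\gamma^{-1}R_K(\mathrm i\nu)\big)$, and the last factor has norm at most $2$. Since $\|U\|\le1$ and $\|T_F\|\le\gamma_F$ in the right half-plane,
$$\gamma\le8\gamma_F+m\log(6L\gamma)\le8\gamma_F+Cm\log(2+\gamma).$$
Using $m\le\gamma_F$ gives $\gamma\le C\gamma_F\sqrt\gamma$, so $\gamma\le C\gamma_F^2$. Substituting this into the logarithm completes the proof. ∎

### A.3. The optimal gain of a nearby system

**Lemma 3.** *If $r_{\rm opt}(\theta_0)\ge r$ and $\eta=\|\widehat\theta-\theta_0\|/r\le1/4$, then $m(\widehat\theta,K(\theta_0))\le4\eta/r$.*

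**Proof.** Let $K,T,U$ be the optimal gain and the functions $T_K,U$ of Lemma 8 for $\theta_0$. Let $\widehat K,\widehat T,\widehat U$ be those for $\widehat\theta=[\widehat A,\widehat B]=\theta_0+\Delta$. Let $\widetilde R,\widetilde T$ correspond to the gain $K$ applied to $\widehat\theta$, and put $X=(K-\widehat K)\widetilde R$.

With $Z=(I-T\Delta)^{-1}$, we have $\widetilde T=ZT$. Since $\widehat B=B_0+\Delta E$,
$$\widetilde T\widehat B+E=Z\big(TB_0+T\Delta E+(I-T\Delta)E\big)=ZU.$$
Lemma 8 gives $\widetilde T=\widehat T+\widehat UX$, so the left side also equals $\widehat U(I+X\widehat B)$. Thus $\widehat U=ZUN$, where
$$N=(I+X\widehat B)^{-1}=I-(K-\widehat K)(sI-\widehat A-\widehat B\widehat K)^{-1}\widehat B$$
is stable. On the imaginary axis $U$ and $\widehat U$ are isometries, so $\|N\|_\infty\le\|Z^{-1}\|_\infty\le1+\eta$.

Now $X+\widehat U^*\widehat T=\widehat U^*\widetilde T=N^*U^*Z^*ZT$, and therefore
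$$X+\big(\widehat U^*\widehat T-N^*U^*T\big)=N^*U^*(Z^*Z-I)T.$$
The term in parentheses on the left is antistable, by Lemma 8 applied to both systems. This is where the optimality of $K$ for $\theta_0$ is used. Hence
$$\|X\|_H\le(1+\eta)\big((1-\eta)^{-2}-1\big)/r\le4\eta/r.\qquad∎$$

### A.4. From the spectral margin to the stability radius

**Lemma 4.** *If $\zeta_0\ge\zeta$, then $r_{\rm opt}(\theta_0)\ge\big(c\zeta/(1+k)\big)^p$.*

**Proof.** Use Lemma 8 for $\theta_0$, with $F=K_{\rm in}$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $A_0+B_0K$. For $Z\in\{U,T_K\}$ and $a\ge0$, we claim
$$\sup_{\operatorname{Re}s=a-\zeta/2}\|Z(s)\|\le3^p\sup_{\operatorname{Re}s=a}\|Z(s)\|.\tag{8}$$
Let $\lambda_j'$ be the reflection of $\lambda_j$ in the line $\operatorname{Re}s=a$, and let $\beta(s)=\prod_j(s-\lambda_j)/(s-\lambda_j')$. Then $|\beta|=1$ on that line, and $\beta Z$ is bounded and analytic to its left. Also $|\beta|\ge3^{-p}$ on $\operatorname{Re}s=a-\zeta/2$. The maximum principle gives (8).

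Let $\Gamma$ be the supremum of $\|T_F\|$ on $\operatorname{Re}s=\zeta/2$. On this line $|\det(sI-A_0-B_0F)|\ge(\zeta/2)^p$. Use $\|M^{-1}\|\le\|M\|^{p-1}/|\det M|$ for $|s|\le2(1+k)$, and a Neumann series otherwise. This gives $\Gamma\le(6(1+k)/\zeta)^p$.

By (8) with $a=0$, the function $U^*T_F=X+U^*T_K$ has norm at most $3^p\Gamma$ on the same line. The poles of $X$ lie to the left of the line, and those of $U^*T_K$ lie to its right. After translation, Lemma 9(i) gives $\|X\|\le2p3^p\Gamma$ there. Finally, $T_K=T_F-UX$ and (8) with $a=\zeta/2$ give $\|T_K\|_\infty\le3^p(1+2p3^p)\Gamma$. ∎

## Appendix B. Lemmas in the Proof of Theorem 2

### B.1. Two plants with equal gains and nearby phases

**Lemma 5.** *There are absolute constants $\Lambda\ge4$, $C_1$ and $n_0$ with the following property. Let $n\ge n_0$. Put $\eta=C_1/\sqrt n$ in case (a) and $\eta=C_1/n$ in case (b). Then there are stable scalar rational functions $\Phi,G_0,G_1$ such that:*

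1. *$\Phi(0)=\Phi(\infty)=1$, $\operatorname{Re}\Phi\ge1$ on the closed right half-plane, and $|\Phi|^2=1+|G_0|^2=1+|G_1|^2$ on the imaginary axis.*
2. *The $G_i$ are strictly proper with common denominator $\prod_{j=1}^{4n}(s+a_j)$, where $a_j\ge\Lambda^{-n}$ and $\Lambda^{-1}\le\sum_ja_j\le C$. Also $\int|G_i(\mathrm i\omega)|^2d\omega\le C$.*
3. *$s(G_1-G_0)\to0$ as $s\to\infty$, and $\|G_1-G_0\|_\infty\le C\eta$.*
4. *The functions $\varphi_i=(G_i/\Phi)^*(G_1-G_0)$ satisfy $[\varphi_1]_+(0)\ge2$. In case (a), also $\|[\varphi_0]_+\|_\infty\le C\eta$.*

**Proof.** We fix $\Lambda$ first, then $C_1$, and then $n_0$, so that $\eta$ is as small as needed. Let $d_j=\Lambda^{-j}$ and
$$\Phi(s)=1+\sum_{j=1}^n\frac{d_js}{(s+d_j)^2}.$$
Each summand equals $(s/d_j+2+d_j/s)^{-1}$, so its real part is nonnegative on the right half-plane. At $s=\mathrm i\omega$ with $\omega>0$, its modulus is $h(\omega/d_j)$ and its real part is $2h(\omega/d_j)^2$, where $h(\omega)=\omega/(1+\omega^2)$. In this proof, $\int$ without limits means integration over $(0,\infty)$ against $d\omega/\omega$. Uniformly in $\Lambda\ge4$,
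$$\sum_jh(\omega/d_j)\le C,\qquad\int h(\omega/d_j)\,h(\omega/d_l)\le C\Lambda^{-|j-l|/2}.\tag{9}$$

Spectral factorization gives a strictly proper $G$ with denominator $\prod_j(s+d_j)^2$ and $|G|^2=|\Phi|^2-1$ on the axis. Note that $|G(\mathrm i\omega)|^2\le C(1\wedge\omega^{-2})$. For numbers $\epsilon_j\in\{-\eta,\eta\}$ chosen below, set
$$G_0=G\prod_{j=1}^n\frac{s-2d_j}{s+2d_j},\qquad G_1=G\prod_{j=1}^n\frac{s-2d_je^{\epsilon_j}}{s+2d_je^{\epsilon_j}}.$$
For $\omega>0$, we have $G_1=e^{\mathrm i\psi}G_0$ with $\psi=\sum_j\psi_j$ and
$$\psi_j(\omega)=2\int_0^{\epsilon_j}h\Big(\frac{\omega}{2d_je^t}\Big)dt=2\epsilon_j\,h\Big(\frac\omega{2d_j}\Big)(1+O(\eta)).$$
In particular, $|\psi|+|\omega\psi'|\le C\eta$. Properties 1–3 follow.

Let $V=\Phi(1-|\Phi|^{-2})$, evaluated at $\mathrm i\omega$. Then $|V|+|\omega V'|\le C$, and
$$\varphi_0=V(e^{\mathrm i\psi}-1),\qquad\varphi_1=V(1-e^{-\mathrm i\psi})=\varphi_0+V(2-2\cos\psi).\tag{10}$$
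Lemma 9(iii) applies to both functions with $M=C\eta$. Since $\operatorname{Re}V\ge1-(\operatorname{Re}\Phi)^{-2}$, the numbers
$$\alpha_j=\int h(\omega/2d_j)\operatorname{Re}V$$
lie between two positive absolute constants.

*Case (b).* Take every $\epsilon_j=-\eta$. We have $\operatorname{Im}\varphi_1=\psi\operatorname{Re}V+O(\psi^2)$, and $\int\psi^2\le Cn\eta^2$ by (9). Hence
$$[\varphi_1]_+(0)=-\frac1\pi\int\operatorname{Im}\varphi_1\ge cn\eta\ge2$$
when $C_1$ is large.

*Case (a), choice of signs.* Define $S_0=0$ and
$$S_j=\int\operatorname{Im}\big[V(e^{\mathrm i(\psi_1+\dots+\psi_j)}-1)\big].$$
This number depends only on $\epsilon_1,\dots,\epsilon_j$, and $S_j-S_{j-1}=2\epsilon_j\alpha_j+O(\eta^2)$. Choose $\epsilon_j$ so that $\epsilon_jS_{j-1}\le0$. For small $\eta$ the increment has the sign of $\epsilon_j$, so $|S_j|\le C\eta$ for every $j$.

Given $\nu>0$, let $j$ be the number of indices with $d_l\ge\nu$. Then
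$$\Big|\int_\nu^\infty\operatorname{Im}\varphi_0\,\frac{d\omega}\omega-S_j\Big|\le C\eta\Big(\sum_{l>j}\frac{d_l}\nu+\sum_{l\le j}\frac\nu{d_l}\Big)\le C\eta.$$
Lemma 9(iii) and conjugate symmetry now give $\|[\varphi_0]_+\|_\infty\le C\eta$.

*Case (a), the second-order term.* Define $V_1$ as $V$ was defined, with $1+s/(s+1)^2$ in place of $\Phi$. The function $\operatorname{Im}V_1$ is odd under $\omega\mapsto1/\omega$ and is negative for $\omega>1$. Also $h(\omega/2)>h(2\omega)=h(1/(2\omega))$ for $\omega>1$. Therefore
$$J:=\int h(\omega/2)^2\operatorname{Im}V_1<0.$$
The map $w\mapsto w(1-|w|^{-2})$ is Lipschitz on $\operatorname{Re}w\ge1$, so
$$|V(\omega)-V_1(\omega/d_j)|\le C\sum_{l\ne j}h(\omega/d_l).$$
Expand $2-2\cos\psi=\psi^2+O(\psi^4)$, and bound the cross terms in $\psi^2$ by (9). This gives, for any choice of signs,
$$\int(2-2\cos\psi)\operatorname{Im}V=4n\eta^2\big(J+O(\Lambda^{-1/2}+\eta)\big).$$
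For large $\Lambda$ and small $\eta$, the right side is at most $2n\eta^2J$. By (10) and Lemma 9(iii),
$$[\varphi_1]_+(0)\ge\frac{2C_1^2|J|-|S_n|}\pi\ge2$$
when $C_1$ is large. ∎

### B.2. Realization with identity cost matrices

**Lemma 6.** *There is an absolute constant $C_2\ge4$ with the following property. For $n,\eta$ as in Lemma 5, there are single-input systems $\theta_0,\theta_1$ of dimension $4n$ and norm at most one, with a common Hurwitz state matrix, such that*
$$\bar r\ge e^{-C_2n},\qquad\|\theta_1-\theta_0\|\le C\eta\,\bar r.$$
*Here $\bar r=r_{\rm opt}(\theta_0)$ in case (a), and $\bar r=r(\theta_0,0)$ in case (b). The closed loop of $\theta_0$ under $K(\theta_1)$ has a positive real eigenvalue.*

**Proof.** *Step 1: realization.* We use the classical Takenaka–Malmquist basis. Let $v_j=\sqrt{2a_j}$. Let $A$ be upper triangular, with $A_{jj}=-a_j$ and $A_{jl}=-v_jv_l$ for $j<l$. Then $c\le\|v\|\le C$, $\|A\|\le C$ and $A+A^\top=-vv^\top$. The last identity says that the observability Gramian of $(A,v^\top)$ is $I$.

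Write $R=(sI-A)^{-1}$. The map $b\mapsto v^\top Rb$ is thus an isometry into $H_2$. By counting dimensions, its range consists of all strictly proper functions with denominator $\prod_j(s+a_j)$. So $G_i=v^\top Rb_i$ with $\|b_i\|\le C$. By Lemma 5, the vector $g=b_1-b_0$ is nonzero and $v^\top g=0$.

Back-substitution gives $R_{jj}=1/(s+a_j)$ and
$$R_{jl}=-\frac{v_jv_l}{(s+a_j)(s+a_l)}\prod_{j<t<l}\frac{s-a_t}{s+a_t}\qquad(j<l).$$
Hence $\|R\|_\infty\le8n\Lambda^n\le e^{Cn}$.

*Step 2: a rank-one state cost.* Let $P_i$ and $K_i$ be the Riccati solution and gain of $(A,b_i)$ for the state weight $vv^\top$. By Lemma 8, $1-K_iRb_i$ has the same modulus as $\Phi$ on the axis. Both functions equal one at infinity and have no zeros or poles in the closed right half-plane, so they coincide. Now (12) gives $-K_iRg=[\varphi_i]_+$. In particular,
$$1-K_1R(0)b_0=\Phi(0)-[\varphi_1]_+(0)\le-1.\tag{11}$$

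Let $F=K_0$ in case (a) and $F=0$ in case (b), and put
$$T=\begin{bmatrix}v^\top\\F\end{bmatrix}(sI-A-b_0F)^{-1}.$$
In case (b), $Tg=(G_1-G_0,0)^\top$. In case (a), Lemma 8 gives $Tg=(G_1-G_0,0)^\top-U[\varphi_0]_+$. In both cases $\|Tg\|_\infty\le C\eta$.

Comparison with the zero gain gives $P_i\preceq I$, so $\|K_i\|\le C$. The resolvent of $D_i=A+b_iK_i$ is $R+Rb_iK_iR/\Phi$, whose norm on the axis is at most $e^{Cn}$. Parseval's identity then gives $\|\int_0^\infty e^{D_i^\top t}e^{D_it}dt\|\le e^{Cn}$.

*Step 3: change of coordinates.* Let $\varepsilon=e^{-C_3n}$, with $C_3$ a large absolute constant. The constants $C$ in this step do not depend on $C_3$. Let $S$ be symmetric, with eigenvalue $\|v\|$ on $v$, eigenvalue $\varepsilon^2$ on $g$, and eigenvalue $\varepsilon$ on their orthogonal complement. Then
$$vv^\top\preceq S^2\preceq vv^\top+\varepsilon^2I.$$
Define $\theta_i=[SAS^{-1},Sb_i]$. We have $K(\theta_i)=K_i^\varepsilon S^{-1}$, where $P_i^\varepsilon$ and $K_i^\varepsilon$ solve the problem $(A,b_i)$ with state weight $S^2$. Monotonicity in the weight and comparison with $K_i$ give
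$$P_i\preceq P_i^\varepsilon\preceq P_i+\varepsilon^2\int_0^\infty e^{D_i^\top t}e^{D_it}dt.$$
Hence $\|K_i^\varepsilon-K_i\|\le\varepsilon^2e^{Cn}$. By (11), the function
$$1-K_1^\varepsilon R(s)b_0=\frac{\det(sI-A-b_0K_1^\varepsilon)}{\det(sI-A)}$$
is negative at $s=0$. It tends to one as $s\to+\infty$, which gives the positive eigenvalue.

Define $T^\varepsilon$ as $T$ was defined, with $S$ in place of $v^\top$ and, in case (a), $K_0^\varepsilon$ in place of $K_0$. The bounds above and the resolvent identity give
$$\|T^\varepsilon\|_\infty\le e^{Cn},\qquad\|T^\varepsilon g\|_\infty\le C\eta+\varepsilon e^{Cn}.$$
We have $1/\bar r=\|T^\varepsilon S^{-1}\|_\infty$ and $\|\theta_1-\theta_0\|=\varepsilon^2\|g\|$. Splitting $S^{-1}$ along $g$ and its orthogonal complement yields
$$\frac{\|\theta_1-\theta_0\|}{\bar r}\le\|T^\varepsilon g\|_\infty+\varepsilon\|g\|\,\|T^\varepsilon\|_\infty\le C\eta.$$
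Finally, $1/\bar r\le\varepsilon^{-2}e^{Cn}$ and $\|\theta_i\|\le C\varepsilon^{-2}$. Divide both systems by $C\varepsilon^{-2}$ and apply (6). ∎

### B.3. A chain with a small spectral margin

**Lemma 7.** *For $q=1$, every $p$, and all sufficiently small $\zeta$, there is a pair with properties 1–3 of Theorem 2 in case (c). Both systems have norm at most one, $A$ is Hurwitz, and $A+B_0K(\theta_0)$ has distinct eigenvalues.*

**Proof.** Let $N$ be the upper shift matrix and $e_p$ the last basis vector. For small $a>0$, take
$$A=-aI+N/2,\qquad B_0=(2a)^pe_p,\qquad B_1=-B_0.$$
Both systems have norm at most one. Let $\chi$ be the characteristic polynomial of $A+B_0K(\theta_0)$, and let $\Phi(s)=\chi(s)/(s+a)^p$. Lemma 8 gives
$$\chi(s)\chi(-s)=(a^2-s^2)^p+(2a)^{2p}\sum_{j=0}^{p-1}4^{-j}(a^2-s^2)^{p-1-j}.$$
As $a\to0$, the polynomial $a^{-2p}\chi(as)\chi(-as)$ converges to $(1-s^2)^p+4$. This limit has simple roots, none on the imaginary axis. So $\chi$ has distinct roots for small $a$, and $\zeta_0/a\to c_p>0$. Taking $a=2\zeta/c_p$ gives properties 1 and 2.

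The term $j=p-1$ shows that $\Phi(0)\ge\sqrt5$. Since $K(\theta_1)=-K(\theta_0)$,
$$\frac{\det(sI-A-B_0K(\theta_1))}{\det(sI-A)}=2-\Phi(s).$$
This is negative at zero and tends to one at $+\infty$, which gives property 3. ∎

## Appendix C. Further Auxiliary Lemmas

### C.1. Frequency-domain identities for the Riccati equation

**Lemma 8.** *Let $P$ be the stabilizing solution of (2) with a state weight $H^\top H$ in place of $I$, and let $K=-B^\top P$. For a stabilizing gain $F$, put*
$$T_F=\begin{bmatrix}H\\F\end{bmatrix}R_F,\qquad E=\begin{bmatrix}0\\I_q\end{bmatrix},\qquad U=T_KB+E,\qquad X=(F-K)R_F.$$
*Then $U^*U=I$, the function $U^*T_K=B^\top R_K^*P$ is antistable, and*
$$T_F=T_K+UX,\qquad U^*T_F=X+U^*T_K.$$
*Suppose also that $q=1$ and $A$ is Hurwitz. Put $R=(sI-A)^{-1}$ and $\Phi=1-KRB=\det(sI-A-BK)/\det(sI-A)$. Then*
$$\Phi^*\Phi=1+(HRB)^*HRB,\qquad-KR=\big[(HRB/\Phi)^*HR\big]_+.\tag{12}$$

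**Proof.** With $D=A+BK$, the Riccati equation reads $D^\top P+PD=-H^\top H-K^\top K$. Thus
$$T_K^*T_K=PR_K+R_K^*P.\tag{13}$$
Since $E^\top T_K=-B^\top PR_K$, we get $U^*T_K=B^\top R_K^*P$. Then
$$U^*U=B^\top R_K^*PB+(KR_KB+I)^*=I.$$
The resolvent identity $R_F=R_K+R_KB(F-K)R_F$ gives $T_F=T_K+UX$, and multiplying by $U^*$ gives the next identity.

In the single-input case, $R_KB=RB/\Phi$, so $U$ has blocks $HRB/\Phi$ and $1/\Phi$. The first part of (12) is $U^*U=1$. The second is $X=[U^*T_F]_+$ with $F=0$. ∎

### C.2. Stable parts of rational functions

**Lemma 9.** *Let $X$ be stable and strictly proper.*

*(i) If $X$ has a realization with $p$ states, then $\|X\|_\infty\le2p\|X\|_H$.*

*(ii) For $\operatorname{Re}s>0$, we have $\|X'(s)\|\le\|X\|_H/(2\operatorname{Re}s)$.*

*(iii) Let $\varphi$ be a strictly proper scalar rational function with no imaginary poles and $\varphi(0)=0$. Suppose $|\varphi(\mathrm i\omega)|+|\omega\varphi'(\mathrm i\omega)|\le M$ for all $\omega$. Then, for $\nu\ge0$,*
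$$[\varphi]_+(\mathrm i\nu)=-\frac1\pi\int_\nu^\infty\operatorname{Im}\varphi(\mathrm i\omega)\,\frac{d\omega}\omega+O(M),$$
*and the error term vanishes at $\nu=0$.*

**Proof.** (i) Glover (1984) shows that $\|X\|_\infty$ is at most twice the sum of the Hankel singular values of $X$. There are at most $p$ nonzero ones. Each is at most $\|X+Y\|_\infty$, because adding an antistable $Y$ does not change the Hankel operator.

(ii) For every antistable $Y$, Cauchy's formula gives
$$X'(s)=-\frac1{2\pi}\int_{\mathbb R}\frac{(X+Y)(\mathrm i\omega)}{(s-\mathrm i\omega)^2}\,d\omega.$$
The claim follows from $\int_{\mathbb R}|s-\mathrm i\omega|^{-2}d\omega=\pi/\operatorname{Re}s$.

(iii) The Plemelj formula gives
$$[\varphi]_+(\mathrm i\nu)=\frac{\varphi(\mathrm i\nu)}2+\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\varphi(\mathrm i\omega)}{\nu-\omega}\,d\omega.$$
For $\nu=0$, the claim follows from $\varphi(-\mathrm i\omega)=\overline{\varphi(\mathrm i\omega)}$. For $\nu>0$, the range $|\omega-\nu|\le\nu/2$ contributes $O(M)$ by the derivative bound. The rest of $|\omega|\le2\nu$ contributes $O(M)$ by the bound on $\varphi$. On $|\omega|>2\nu$, use $1/(\nu-\omega)=-1/\omega+O(\nu/\omega^2)$ and conjugate symmetry. Moving the lower limit of the resulting integral from $2\nu$ to $\nu$ costs another $O(M)$. ∎
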